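# A WOLF IN SHEAF'S CLOTHING: SHEAF SPECTRA AND QUANTUM ISOMORPHISM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sheaf-based graph descriptors learn orthogonal transport maps and record the spectra of the resulting Laplacians. We ask when two graphs admit exactly the same outputs, if the stalk dimension is unbounded and multiplicities are divided by it. In two settings the answer is finite-dimensional *oracularized quantum isomorphism*, a relaxation of isomorphism from the theory of nonlocal games. The first setting is the joint spectrum of several sheaves on a connected graph. The second is the ShePHerD diagram of a single sheaf, after a fixed but very large number of labeled virtual nodes is added. There, four spectral moments per filtration level of one explicit sheaf force a quantum isomorphism, and at equal stalk dimension they force an isomorphism. With coefficients in arbitrary tracial algebras, the second equivalence becomes equality of homomorphism counts from string graphs, or from planar graphs if the sheaves are flat on the input graph. Finally, even without attributes, filtrations or virtual nodes, it is undecidable whether two graphs admit the same normalized spectra of orthogonal sheaf Laplacians.

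## 1 INTRODUCTION

The distinguishing power of message-passing *graph neural networks* has an exact description through the 1-WL test (Xu et al., 2019), or equivalently through homomorphism counts from trees (Dvořák, 2010). *Cellular sheaves* enlarge this model by learning linear maps along the edges (Hansen and Ghrist, 2019; Bodnar et al., 2022). ShePHerD (Anonymous, 2026) follows a learned orthogonal sheaf along a filtration and records its cohomology and Laplacian spectra. With suitable sheaves, it separates graphs that constant coefficients cannot.

These separations do not locate the limit of the method. If the rule that assigns sheaves is unrestricted, it can separate any two non-isomorphic graphs by giving them different stalk dimensions. If the rule is fixed, the outcome reflects that rule as much as the descriptor. We therefore ask: *when does a graph carry a sheaf whose output no sheaf on a second graph can imitate?* When neither graph does, every objective computed from the output has the same optimum on both.

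We show that imitation is governed by quantum isomorphism. A quantum isomorphism is a permutation matrix whose entries are projections. If these projections commute along edges, it carries every sheaf to an isospectral sheaf with wider stalks. Our main results are two converses, in which the projections are recovered from spectra alone. The harder one uses a single sheaf, whose filtration levels certify a bounded list of matrix identities encoding an arbitrary graph. Table 1 gives an overview.

Table 1: Main results. Sheaves are orthogonal and spectra are normalized by stalk dimension.

| Result | Reference |
|---|---|
| Oracularized quantum isomorphisms transplant all sheaves | Theorem 3.2 |
| Converse for several sheaves on connected graphs | Theorem 3.4 |
| Converse for ShePHerD with a constant number of virtual nodes | Theorem 3.5 |
| String graph and planar counts, for tracial coefficients and virtual nodes | Corollary 3.6 |
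| Optimal training with virtual nodes is bounded by no $k$-WL test | Corollary 4.1 |
| Equality of the sets of sheaf spectra is undecidable | Theorem 4.3 |

**Related work.** Atserias et al. (2019) introduced quantum isomorphism, showed that it implies cospectrality, and built examples from linear systems. Mančinska and Roberson (2020) characterized it by planar homomorphism counts. Commutation along edges goes back to Bichon (2003). Kar et al. (2026) characterized the resulting relation by string graphs and proved it undecidable. We use both counting theorems, and our contribution is the link to sheaf spectra. Transplantation is a classical source of isospectrality (Sunada, 1985; Band et al., 2009). In the inverse direction, Rueckriemen (2011) recovers structure of metric graphs from Bloch spectra, and Cheng (2026) studies recovery of $SU(2)$ connections on a known graph. Here the competing graph, its connection and its stalk dimension are all unknown. Deducing operator identities from statistics is the idea of self-testing (Mayers and Yao, 2004).

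## 2 BACKGROUND

This section fixes notation and recalls sheaves, their persistence, and quantum isomorphism.

**Notation.** Graphs are finite and simple. Sums over $u\sim v$ run over ordered adjacent pairs. A *tracial algebra* is a real unital $C^*$-algebra $\mathcal A$ with a real linear functional $\tau$ such that $\tau(1)=1$, $\tau(ab)=\tau(ba)$, $\tau(a^*)=\tau(a)$, and $\|a\|_2^2:=\tau(a^*a)>0$ for $a\ne0$. The main example is $M_d=M_d(\mathbb R)$ with its normalized trace. For a vertex-indexed matrix $S$ over $\mathcal A$, put $\operatorname{Tr}S=\sum_x\tau(S_{xx})$.

### 2.1 Cellular Sheaves

A *connection over $\mathcal A$* assigns unitaries $R_{xy}=R_{yx}^*$ to adjacent vertices. When $\mathcal A=M_d$, this is an orthogonal sheaf with stalk dimension $d$, which we call a *sheaf of rank $d$*. Its Laplacian $L_R$ has entries $\deg x$ on the diagonal, $-R_{xy}$ on edges, and zero elsewhere.

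The *holonomy* of a closed walk is the product of its transports. The walk is *flat* if its holonomy is $1$, and a connection is flat if all closed walks are. Flat sheaves are those used by bundle networks (Bamberger et al., 2025). A *gauge change* $R_{xy}\mapsto h_xR_{xy}h_y^*$, with $h_x$ unitary, conjugates the Laplacian and the holonomies.

**Spectra.** The *normalized spectrum* of $R$ is the sequence of moments $(\operatorname{Tr}L_R^k)_{k\ge0}$. In rank $d$ it amounts to the eigenvalues, with multiplicities divided by $d$. The *joint spectrum* of connections $R_1,\dots,R_r$ over one algebra consists of all moments $\operatorname{Tr}(L_{R_{i_1}}\cdots L_{R_{i_k}})$, $k\ge0$. It determines the spectrum of every symmetric polynomial filter in these Laplacians.

### 2.2 Persistence

Given an edge filtration $X_1\subseteq X_2\subseteq\cdots\subseteq X$ by spanning subgraphs, the *persistent spectrum* of $R$ is the list of normalized spectra of its restrictions to the levels.

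ShePHerD records births and deaths of sheaf cohomology classes. It decorates each event with two filtration values and with the nonzero spectrum of its component. We apply it with a constant vertex function and a connected first level, with tied edges entering together. The two values are then constant, every level is one component, and the numbers of events follow from the kernel dimensions and edge counts. So, at a given rank, *the diagram and the persistent spectrum determine each other*.

### 2.3 Quantum Isomorphism

A *magic unitary* over a tracial algebra $\mathcal C$ is a matrix of projections whose rows and columns sum to $1$. A *quantum isomorphism* from $G$ to $H$ is a magic unitary $(Q_{ux})_{u\in V(G),x\in V(H)}$ such that
$$Q_{ux}Q_{vy}=0\quad\text{whenever exactly one of }u\sim v,\ x\sim y\text{ holds}.$$
It is *oracularized* if $Q_{ux}$ and $Q_{vy}$ commute whenever $u\sim v$ and $x\sim y$.

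We write $G\cong_qH$, respectively $G\cong_q^{\rm or}H$, if such a matrix exists over some $M_D$. Complex matrices give the same relations, by doubling $D$. Arbitrary tracial algebras give the commuting-operator relations. Indeed, one may complexify in one direction, and in the other divide out the null ideal of a tracial state and take its real part.

**Theorem 2.1** (Mančinska and Roberson, 2020, Theorem 7.16; Kar et al., 2026, Theorem 1.2). *A quantum isomorphism from $G$ to $H$ exists over some tracial algebra if and only if $\hom(F,G)=\hom(F,H)$ for all planar graphs $F$. An oracularized one exists if and only if this holds for all string graphs, the intersection graphs of curves in the plane.*

## 3 THE EXPRESSIVE POWER OF LEARNED SHEAVES

We first define the object to be characterized, then give the transplantation and its two converses. Proofs are in Appendices A and B.

### 3.1 The range of a graph

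**Definition 3.1.** The *range* of a filtered graph $X$, written $\operatorname{Range}(X)$, is the set of persistent spectra of all sheaves of finite rank on $X$.

The isomorphism-compatible assignments of Anonymous (2026, Definition 3.1) may replace a graph by a canonical copy, so they can return any sheaf. The range is thus the set of all normalized outputs that compatible assignments can produce.

### 3.2 Transplantation

**Theorem 3.2.** *Let $X,Y$ be filtered graphs, and let $Q$ be an oracularized quantum isomorphism over $\mathcal C$ from $X_t$ to $Y_t$ for every level $t$. For each sheaf $R$ of rank $d$ on $X$,*
$$R^Q_{xy}=\sum_{u\sim v}R_{uv}\otimes Q_{ux}Q_{vy}\tag{1}$$
*is a connection on $Y$ over $M_d\otimes\mathcal C$. One unitary conjugates $L_R\otimes1$ to $L_{R^Q}$, for all such $R$ and at all levels. Hence persistent and joint spectra are preserved.*

Passing to clique complexes, or dropping orthogonality, does not remove this obstruction.

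**Proposition 3.3.** *Suppose there is an oracularized quantum isomorphism from $G$ to $H$ over $M_D$. For every cellular sheaf $\mathcal F$ of Euclidean spaces on the clique complex of $G$, there is one on the clique complex of $H$ whose cochain complex is isometrically isomorphic to $D$ copies of that of $\mathcal F$.*

### 3.3 Several sheaves

Deep sheaf networks learn one sheaf per layer. For their joint spectra, transplantation is the only obstruction.

**Theorem 3.4.** *For connected graphs $G,H$ with at least two vertices, the following are equivalent.*

1. *Every finite family of sheaves of a common rank on either graph has the joint spectrum of such a family on the other.*
2. *The family of all rank-two sheaves on $G$ with transports in the symmetry group of the regular octagon has the joint spectrum of a family of sheaves on $H$.*
3. $G\cong_q^{\rm or}H$.

### 3.4 One sheaf with persistence

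A single spectrum has no such converse on all graphs. Laplacian-cospectral trees have the same sheaf spectra, because every sheaf on a tree is flat, yet Theorem 2.1 separates non-isomorphic trees. Persistence restores the converse once virtual nodes are added.

Let $G^+$ be $G$ with $c$ *virtual nodes*, each adjacent to every other vertex. Each virtual node has its own attribute, and the original vertices share one attribute.

**Theorem 3.5.** *There are an absolute constant $c$ and a fixed filtration, determined by endpoint attributes and connected from its first level, with the following property. For each graph $G$ with $n\ge2$ vertices there is a sheaf $T_G$ of rank $2n^2$ on $G^+$ such that, for every graph $H$ and tracial algebra $\mathcal A$, the following are equivalent.*

1. *Some connection on $H^+$ over $\mathcal A$ has the persistent spectrum of $T_G$.*
2. *Some connection on $H^+$ over $\mathcal A$ has the same moments of orders $0,\dots,4$ as $T_G$ at every level.*
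3. *$\mathcal A\cong M_{2n^2}\otimes\mathcal C$, and there is an oracularized quantum isomorphism from $G$ to $H$ over $\mathcal C$.*

*There is also a sheaf $T_G^\flat$, flat on $G$, for which the same holds with "oracularized" deleted.*

**Corollary 3.6.** *Let $G,H$ have at least two vertices, and use the filtration of Theorem 3.5.*

- *(a) $\operatorname{Range}(G^+)=\operatorname{Range}(H^+)$ if and only if $G\cong_q^{\rm or}H$.*
- *(b) Some sheaf on $H^+$ has the same rank and the same ShePHerD diagram as $T_G$ if and only if $G\cong H$.*
- *(c) $G^+$ and $H^+$ admit the same persistent spectra over tracial algebras if and only if $G$ and $H$ have equal homomorphism counts from all string graphs.*
- *(d) For connections that are flat on the original graph, (a) holds with $\cong_q$ and (c) holds with planar graphs.*

Oracularized quantum isomorphism is strictly finer than quantum isomorphism (Kar et al., 2026). So holonomy on the input graph strictly increases what the range distinguishes.

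## 4 CONSEQUENCES

We now turn to training and its limits. Proofs are in Appendix C.

### 4.1 Optimal training

Let $\Phi$ be a nonnegative continuous function of the moments of order at most four at all levels. Write $\operatorname{opt}_\Phi(G)$ for its infimum over all sheaves of finite rank on $G^+$. This is an isomorphism invariant.

**Corollary 4.1.** *Let $G,H$ have at least two vertices. If $G\cong_q^{\rm or}H$, then $\operatorname{opt}_\Phi(G)=\operatorname{opt}_\Phi(H)$ for every $\Phi$. If a string graph has different homomorphism counts into $G$ and $H$, then $\operatorname{opt}_\Phi(G)=0<\operatorname{opt}_\Phi(H)$ for some $\Phi$. For every $k$, the latter happens for a pair that folklore $k$-WL does not distinguish.*

The first case occurs for small graphs. The next pair is the construction of Cai et al. (1992) applied to the magic square (Mermin, 1990). The existence of non-isomorphic pairs with $G\cong_q^{\rm or}H$ is already in Kar et al. (2026).

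**Proposition 4.2.** *There are non-isomorphic graphs on 42 vertices such that every sheaf of rank $d$ on either has the normalized spectrum of a sheaf of rank $4d$ on the other. The same holds for persistent spectra after adding the virtual nodes.*

### 4.2 Undecidability

The last result concerns one sheaf Laplacian on an unmodified graph.

**Theorem 4.3.** *For connected unattributed graphs $X,Y$, it is undecidable whether sheaves of finite rank on $X$ and on $Y$ give the same set of normalized spectra. It is also undecidable whether the normalized spectrum of a given rank-one sheaf on $X$ occurs on $Y$. When it does, the least rank needed is bounded by no computable function of the input size.*

## 5 CONCLUSION

We characterized when two graphs support the same sheaf spectra, both for families of sheaves on connected graphs and for ShePHerD with virtual nodes. In both cases the relation is oracularized quantum isomorphism. The factor by which an imitating sheaf must be wider is the dimension of the quantum isomorphism.

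**Limitations and future work.** The constant $c$ is far too large for practical use, and we have not optimized it. The results concern all sheaves, so they do not characterize a particular learner or a small fixed rank, and they give no efficient isomorphism test. We do not know whether one spectrum, without virtual nodes, suffices for the converse on 3-connected graphs.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

## A TRACES, DISKS AND UNITARIES

We use the following standard facts about tracial algebras.

- A unitary $h$ has $\tau(h)\le1$, with equality only for $h=1$, since $\|1-h\|_2^2=2-2\tau(h)$.
- A projection of trace $1$ equals $1$. In particular, $hh^*=1$ implies that $h$ is unitary.
- Projections summing to $1$ are mutually orthogonal.
- A unital $*$-homomorphism $M_k\to\mathcal A$ gives a trace-preserving identification $\mathcal A=M_k\otimes\mathcal B$, where $\mathcal B$ is the commutant of its image. If $\mathcal A=M_d$, then $\mathcal B=M_{d/k}$.

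**Lemma A.1 (Moments).** *For any connection, $\operatorname{Tr}L=\sum_x\deg x$, $\operatorname{Tr}L^2=\sum_x(\deg^2x+\deg x)$, and*
$$\operatorname{Tr}L^3=\sum_x(\deg^3x+3\deg^2x)-6\sum_{\text{triangles}}\tau(\mathrm{hol}).$$
*If all triangles are flat and $L_0$ is the ordinary Laplacian, then*
$$\operatorname{Tr}L^4=\operatorname{Tr}L_0^4-8\sum_{\text{4-cycles}}(1-\tau(\mathrm{hol})).$$

*Proof.* Expand the traces over closed walks that may pause at vertices. Backtracking steps cancel. With at most four steps, only triangles and 4-cycles can therefore contribute holonomy. A $k$-cycle is traversed in $2k$ ways. □

Let $v_0,\dots,v_{k-1}$ be a closed walk with $k\ge4$ and $v_{i-1}\ne v_{i+1}$, indices taken modulo $k$. To *attach a disk*, add vertices $v_i',v_i'',v_*$. Join $v_i'$ to $v_i,v_{i+1},v_{i+1}'$, and join $v_i''$ to $v_i',v_{i+1}',v_{i+1}'',v_*$.

**Lemma A.2 (Disks).** *A connection extends over the disk with all new triangles flat if and only if the closed walk is flat. For such an extension, a walk of length $2\le\ell\le4$ with old endpoints and new interior vertices has the transport of a shorter walk in the old graph.*

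*Proof.* The construction is the image of a triangulated disk, and each new edge has a unique lift to it. Inspecting neighborhoods, and using $k\ge4$ and $v_{i-1}\neq v_{i+1}$, shows that the new triangles are exactly the faces. Flat faces make the boundary flat. Conversely, flat boundary transports have the form $h_ih_{i+1}^*$, and we extend $h$ by $1$ on the interior.

For the last claim, lift the walk to the disk. It is too short to reach $v_*$. Give $v_i,v_i',v_i''$ the angular positions $i,i+\frac12,i+1$. The first and last steps move by $\frac12$ and the others by at most $1$. So the lifted endpoints are joined by a boundary walk of length at most $\ell-1$. It has the same transport because the faces are flat. □

The next lemma turns linear relations into multiplicative ones, in the spirit of Walter (2003). Fix finitely many *letters*, and let $\mathcal W$ be the set of words of length at most $\ell$ in the letters and their adjoints. The set $I$ of *ports* consists of the symbols $\mathrm{top}(w)$ and $\mathrm{bot}(w)$ for $w\in\mathcal W$, and $\mathrm{mul}(w,w')$ for $ww'\in\mathcal W$. Unitary values of the letters in $\mathcal B$ give unitaries in $M_2\otimes\mathcal B$:
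$$g_{\mathrm{top}(w)}=\begin{pmatrix}w&0\\0&1\end{pmatrix},\quad g_{\mathrm{bot}(w)}=\begin{pmatrix}1&0\\0&w\end{pmatrix},\quad g_{\mathrm{mul}(w,w')}=\frac1{\sqrt2}\begin{pmatrix}1&ww'\\w^*&-w'\end{pmatrix}.\tag{2}$$
With $e_{ij}$ the matrix units of $M_2$, they satisfy
$$\begin{gathered}g_{\mathrm{top}(\emptyset)}=g_{\mathrm{bot}(\emptyset)}=1,\qquad g_{\mathrm{top}(w)}e_{22}=e_{22},\qquad g_{\mathrm{bot}(w)}e_{11}=e_{11},\\ \sqrt2\,g_{\mathrm{mul}(w,w')}=e_{11}+g_{\mathrm{top}(ww')}e_{12}+g_{\mathrm{bot}(w^*)}e_{21}-g_{\mathrm{bot}(w')}e_{22}.\end{gathered}\tag{3}$$

**Lemma A.3 (Multiplication).** *Any unitaries $(g_i)_{i\in I}$ in $M_2\otimes\mathcal B$ satisfying (3) have the form (2), for some unitary values of the letters.*

*Proof.* Unitarity and the first line give $g_{\mathrm{top}(w)}=\operatorname{diag}(\alpha(w),1)$ and $g_{\mathrm{bot}(w)}=\operatorname{diag}(1,\beta(w))$, with $\alpha(w),\beta(w)$ unitary. The columns of $g_{\mathrm{mul}(w,w')}$ are orthogonal, so $\alpha(ww')=\beta(w^*)^*\beta(w')$. Taking $w$ empty gives $\alpha=\beta$. Taking $w'$ empty gives $\alpha(w)=\alpha(w^*)^*$. Hence $\alpha(ww')=\alpha(w)\alpha(w')$. □

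**Lemma A.4 (Commutation).** *Let $Q$ be a magic unitary, $u\ne v$ and $x\ne y$. Then $S=1-2(Q_{ux}Q_{vy}+Q_{vx}Q_{uy})$ has $\|S\|_2=1$. If $S$ is unitary, then $Q_{ux}$ and $Q_{vy}$ commute.*

*Proof.* Write the bracket as $Z=pq+p'q'$, so that $pp'=q'q=p'q=0$. Then $Z^*Z=qpq+q'p'q'$ has trace $\tau(Z)$, which gives $\|S\|_2=1$. If $S$ is unitary, then $Z+Z^*=2Z^*Z$. Multiplying on the right by $q$ gives $pq=qpq$, which is self-adjoint. □

## B PROOFS OF THE CHARACTERIZATIONS

### B.1 Transplantation

*Proof of Theorem 3.2.* Fix $x\sim y$. The products $Q_{ux}Q_{vy}$ with $u\sim v$ are projections summing to $1$, hence mutually orthogonal. So $R^Q_{xy}$ is unitary, with adjoint $R^Q_{yx}$.

Now work at one level. We have
$$(\deg u)\,Q_{ux}=\sum_{v:\,v\sim u}\ \sum_{y:\,y\sim x}Q_{ux}Q_{vy}=(\deg x)\,Q_{ux}.$$
The unitary $U=(1\otimes Q_{ux})$ therefore conjugates one degree matrix to the other. It conjugates the matrix $(R_{uv}\otimes 1)$ to the matrix with entries $\sum_{u\sim v}R_{uv}\otimes Q_{ux}Q_{vy}$. Since $Q$ is a quantum isomorphism at this level, these entries equal $R^Q_{xy}$ on its edges and vanish elsewhere. Thus $U^*(L_R\otimes1)U=L_{R^Q}$. □

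Commutation was used only to show that $R^Q_{xy}$ is unitary.

*Proof of Proposition 3.3.* For a bijection $\varphi$ from a clique $\sigma$ of $H$ to a clique of $G$, let $Q_\varphi=\prod_{x\in\sigma}Q_{\varphi(x)x}$. This is a projection. The $Q_\varphi$ with a given domain sum to $1$, and so do those with a given image. Likewise $Q_\varphi=\sum Q_{\varphi'}$, summed over the extensions $\varphi'$ with a given domain, or over those with a given image.

Put $\mathcal F'(\sigma)=\bigoplus_\varphi\mathcal F(\varphi\sigma)\otimes\operatorname{im}Q_\varphi$. For $\sigma\subseteq\sigma'$, let the restriction from summand $\varphi$ to summand $\varphi'$ be $\mathcal F_{\varphi\sigma\trianglelefteq\varphi'\sigma'}\otimes Q_{\varphi'}$ if $\varphi'$ extends $\varphi$, and zero otherwise. These maps compose correctly, because $Q_{\varphi''}Q_{\varphi'}=Q_{\varphi''}$ for extensions.

Multiply each summand by the orientation sign of $\varphi$, and group the summands by image. This gives an isometry $C^k(\mathcal F')\cong C^k(\mathcal F)\otimes\mathbb R^D$. The signs match the incidence numbers. Summing over extensions with a given image shows that the coboundary becomes $\delta\otimes1$. □

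### B.2 Several sheaves

*Proof of Theorem 3.4.* Theorem 3.2 gives $3\Rightarrow1$, and $1\Rightarrow2$ is immediate. Assume 2, with matching connections $R'$ over $\mathcal A=M_{d'}$. The zeroth moment shows that both graphs have $n$ vertices. Let $\Omega\subset O(2)$ be the octagon group, generated by $\operatorname{diag}(1,-1)$ and the rotation by $\pi/4$.

*A homomorphism.* Write $f_{uv}$ for the matrix units of $M_n$. Differences of the Laplacians on $G$ span all matrices $f_{uv}\otimes\sigma+f_{vu}\otimes\sigma^*$ with $u\sim v$ and $\sigma\in M_2$. The product of their squares for $\sigma=e_{11}$ and $\sigma=e_{12}$ is $f_{uu}\otimes e_{11}$, and $f_{uu}\otimes e_{22}$ arises similarly. As $G$ is connected, the Laplacians generate $M_n\otimes M_2$.

If a polynomial $p$ vanishes on them, then $\operatorname{Tr}(p^*p)=0$ on $H$ as well, so $p$ vanishes there. We obtain a unital $*$-homomorphism $\Theta:M_n\otimes M_2\to M_n\otimes\mathcal A$ that preserves $\operatorname{Tr}$ and sends $L_R$ to $L_{R'}$.

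*Flat sheaves.* For a column $g\in\Omega^{V(G)}$, let $R_{uv}=g_ug_v^*$. Then $\Pi=\Theta(gg^*/n)$ is a projection with $\operatorname{Tr}\Pi=1$ and $L_{R'}\Pi=0$. Hence
$$0=\operatorname{Tr}(\Pi L_{R'}\Pi)=\tfrac12\sum_z\sum_{x\sim y}\|\Pi_{xz}-R'_{xy}\Pi_{yz}\|_2^2.$$
In a gauge with $R'=1$ on a spanning tree, all rows of $\Pi$ are equal. By self-adjointness all entries equal one element $\pi$. Then $n\pi$ is a projection of trace $1$, so $n\pi=1$, and $R'=1$ on every edge. In particular $\Theta(gg^*)_{xx}=1$ in any gauge. Fix the gauge obtained for the all-ones column $g=\mathbf1$.

*Vertex projections.* For any column $g$ over $M_2$, there is now a unique column $\phi(g)$ over $\mathcal A$ with $\Theta(g\mathbf1^*)=\phi(g)\mathbf1^*$. The formula $\Theta(\mathbf1\sigma\mathbf1^*)=\mathbf1\rho(\sigma)\mathbf1^*$ defines a unital $*$-homomorphism $\rho:M_2\to\mathcal A$, so $\mathcal A=M_2\otimes M_D$. The map $\phi$ is linear, $\phi(\mathbf 1)=\mathbf 1$, and multiplicativity of $\Theta$ gives
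$$\phi(g\sigma)=\phi(g)\rho(\sigma),\qquad\Theta(gh^*)=\phi(g)\phi(h)^*,\qquad\sum_x\phi(g)_x=\rho\Big(\sum_ug_u\Big).$$
Thus $\phi(g)_x$ is unitary whenever $g$ takes values in $\Omega$.

Fix $u$. Take one letter $a$, with value $-1$ at $u$ and $1$ elsewhere, and take $\ell=1$. The columns (2) have values in $\Omega$, and their images under $\phi$ satisfy (3) at each $x$. Lemma A.3 yields unitaries $a_x\in M_D$. They are self-adjoint, since $a$ and $a^*$ define the same columns.

Put $Q_{ux}=(1-a_x)/2$. The indicator column of $u$ equals $\mathbf 1-\frac12(g_{\mathrm{top}(a)}+g_{\mathrm{bot}(a)})$, so $\phi$ sends it to $(1\otimes Q_{ux})_x$. The formulas above now show that $Q$ is a magic unitary and that
$$\Theta(f_{uv}\otimes\sigma)_{xy}=\sigma\otimes Q_{ux}Q_{vy}.$$

*Edges.* Apply this to the trivial connection. We find that $\sum_{u\sim v}Q_{ux}Q_{vy}$ is $1$ if $x\sim y$ and $0$ otherwise. Multiplying on the left by $Q_{ux}$ and on the right by $Q_{vy}$ shows that $Q$ is a quantum isomorphism. Finally, let $R$ be $-1$ on one edge $uv$ and $1$ elsewhere. For $x\sim y$, the unitary $R'_{xy}$ is $1\otimes S$, with $S$ as in Lemma A.4. So $Q$ is oracularized. □

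### B.3 Encoding a graph by boundedly many identities

Let $V(G)=\{0,\dots,n-1\}$ and $\nu=\sum_{u\sim v}4^{u+nv}$. Consider the following identities, where $E_0=(1-N_1N_1^*)(1-N_2N_2^*)$.

**(I1)** $N_1$ commutes with $N_2$ and $N_2^*$. For $j=1,2$, the element $\Lambda_j$ is self-adjoint and
$$[\Lambda_j,N_j]=N_j,\qquad\Lambda_j(1-N_jN_j^*)=0,\qquad(\Lambda_j-n+1)(1-N_j^*N_j)=0.$$

**(I2)** $B$ is a projection commuting with $\Lambda_1,\Lambda_2$, and
$$(1-2N_1)(1-2^nN_2)C=E_0,\qquad C^*BC=\nu E_0.$$

**(I3)** $P$ is a projection commuting with $\Lambda_1,N_2$, and $P'$ is a projection commuting with $\Lambda_2,N_1$. Moreover
$$P-P'=(\Lambda_1-\Lambda_2)Y,\qquad(\Lambda_1-\Lambda_2)PP'=0.$$

Each $x\in V(G)$ gives a *standard solution* in $M_n\otimes M_n$. On the $j$th factor, let $\Lambda_j=\sum_u uf_{uu}$ and $N_j=\sum_{u<n-1}f_{u+1,u}$. Set
$$B=\sum_{u\sim v}f_{uu}\otimes f_{vv},\quad C=\sum_{u,v}2^{u+nv}f_{u0}\otimes f_{v0},\quad P_x=f_{xx}\otimes1,\quad P_x'=1\otimes f_{xx}.$$
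Let $Y_x$ be diagonal, with entry $(\delta_{ux}-\delta_{vx})/(u-v)$ at $(u,v)$ for $u\ne v$, and $0$ at $(u,u)$. Only $P,P',Y$ depend on $x$.

**Lemma B.1.** *Suppose $n$ solutions of (I1)–(I3) in a tracial algebra $\mathcal B$, indexed by $x$, share $\Lambda_1,\Lambda_2,N_1,N_2,B,C$ and satisfy $\sum_xP_x=1$. Then $\mathcal B=M_n\otimes M_n\otimes\mathcal C$, the element $B$ is standard, and for a magic unitary $Q$ over $\mathcal C$,*
$$P_x=\sum_uf_{uu}\otimes1\otimes Q_{ux},\qquad P'_x=\sum_v1\otimes f_{vv}\otimes Q_{vx}.$$

*Proof.* Drop the index $j$ in (I1). From $[\Lambda,N^k]=kN^k$ we get $N^k=0$ for $k>2\|\Lambda\|$. Hence both of the following sums telescope:
$$1=\sum_{k\ge0}N^k(1-NN^*)N^{*k}=\sum_{k\ge0}N^{*k}(1-N^*N)N^k.$$
Left multiplication by $\Lambda$ scales the $k$th term by $k$ in the first sum and by $n-1-k$ in the second. So $\prod_{u=0}^{n-1}(\Lambda-u)=0$, and $\Lambda=\sum_u uF_u$ with projections $F_u$ summing to $1$.

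By (I1), $NF_u$ is a partial isometry from $F_u$ onto $F_{u+1}$ for $u<n-1$, and $NF_{n-1}=0$. Thus the elements $N^uF_0N^{*v}$ are matrix units in which $\Lambda$ and $N$ are standard. Each of the two copies of $M_n$ is generated by its $N_j$, so the copies commute. This gives the factorization of $\mathcal B$.

Since $N_1,N_2$ are nilpotent, (I2) determines $C$ uniquely, so $C$ is standard. Also $B=\sum f_{uu}\otimes f_{vv}\otimes B_{uv}$ with projections $B_{uv}$, and the last identity of (I2) reads
$$\sum_{u,v}4^{u+nv}\big(B_{uv}-\mathbf 1[u\sim v]\big)=0.$$
Each bracket has norm $0$ or $1$. A nonzero term of highest weight would exceed all lower terms together in norm. So every bracket vanishes.

The commutation relations in (I3) give the stated forms, with projections $Q_{ux}$ for $P_x$ and $Q'_{vx}$ for $P'_x$. At position $(u,u)$, the identity for $P-P'$ gives $Q_{ux}=Q'_{ux}$. At $(u,v)$ with $u\ne v$, the last identity gives $Q_{ux}Q_{vx}=0$. From $\sum_xP_x=1$ we get $\sum_xQ_{ux}=1$. The $n$ projections $\sum_uQ_{ux}$ then have total trace $n$, so each equals $1$. □

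**Passing to unitaries.** Every real square matrix of size at least two and norm at most $\lambda$ is $\lambda/2$ times a sum of eight orthogonal matrices (compare Li and Poon, 2002). By scaling and singular value decomposition, it suffices to treat a diagonal contraction. Split it into two diagonal contractions, each with a zero entry. In each, pair the coordinates, leaving a zero entry unpaired if the size is odd. Each contraction is then $S_1+S_2Z$, where $Z$ is a diagonal sign matrix and $S_1,S_2$ are contractions that are scalar on pairs and zero on the unpaired coordinate. Each $S_j$ is the mean of two orthogonal matrices, made of opposite rotations on the pairs and of $\pm1$ on the unpaired coordinate.

Choose one $\lambda$ for all the standard solutions. Represent each of $\Lambda_1,\Lambda_2,N_1,N_2,B,C,Y$ by eight letters in this way. The 48 letters for the first six matrices are called *constant*, and their values are chosen independently of $x$. Add four letters $a,a',b,b'$, read $P=(1-a)/2$ and $P'=(1-a')/2$, and impose

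**(I4)** $b=1-2BP$ and $b'=1-2BP'$.

Now (I1)–(I4) are $*$-polynomial identities of degree at most four in 60 unitary letters. Only their coefficients depend on $G$. From here on, $I$ is the set of ports for these letters and $\ell=8$. It does not depend on $G$.

### B.4 The virtual nodes and the sheaf $T_G$

Let $\Sigma$ be the group of the eight signed $2\times2$ permutation matrices. For all distinct $i,j\in I$ and all $\sigma\in\Sigma$, add a *probe* $p=(i,\sigma,j)$ adjacent to $i$ and $j$. Ports and probes form a connected bipartite graph $K$. Give it the connection $\kappa_{ip}=\sigma$, $\kappa_{pj}=1$.

The holonomy map $\pi_1(K)\to\Sigma$ is onto. Its kernel has finite index, so it is finitely generated. Attach a disk along a cyclically reduced representative of each nontrivial generator. Finally add a hub, joined to each vertex constructed so far by a private path of length two, called a *connector*. All these vertices together are the $c$ virtual nodes.

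The *spokes* of a virtual node are its edges to the original vertices. The edges of $G^+$ enter in the following stages.

1. The connectors, and the spokes of $\mathrm{top}(\emptyset)$ and of $\mathrm{top}(z)$ for all constant letters $z$.
2. The spokes of $\mathrm{top}(a)$.
3. The edges of $G$.
4. The spokes of the other vertices of $K$, one vertex per level.
5. The edges of $K$, one edge per level.
6. The new edges of the disks.
7. All remaining edges.

Each stage other than 4 and 5 is a single level. The first level is connected. Before stage 7, no connector lies on a cycle of length at most four.

For $x\in V(G)$, let $g_{i,x}\in M_2\otimes M_{n^2}$ be given by (2) at the standard values of the letters. Abbreviate $g_{\mathrm{top}(w),x}$ to $g_{w,x}$, and put
$$W_{xy}=\tfrac12\big(1+g_{b,x}g_{b,y}^*+g_{b',x}g_{b',y}^*-g_{bb',x}g_{bb',y}^*\big).\tag{4}$$
Since $B$ commutes with $P_x,P'_x$ and $BP_xP_x'=0$, expansion gives
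$$W_{xy}=\operatorname{diag}\big(1-2B(P_xP_y'+P_x'P_y),\ 1\big).\tag{5}$$
For $x\sim y$ this is a diagonal sign matrix, symmetric in $x$ and $y$.

Define $T=T_G$ by $T_{xi}=g_{i,x}$ for ports, $T_{xp}=g_{i,x}\sigma$ for probes $p=(i,\sigma,j)$, and $T_{xy}=W_{xy}$ on $G$. On $K$ use $\kappa\otimes1$, and extend it over the disks with flat triangles by Lemma A.2. All other transports are $1$. The sheaf $T_G^\flat$ differs only in having transport $1$ on the edges of $G$.

### B.5 Proof of Theorem 3.5 and Corollary 3.6

*Proof of Theorem 3.5.* For $3\Rightarrow1$, extend $Q$ by the identity on the virtual nodes and apply Theorem 3.2. For $T_G^\flat$, commutation is not needed. Formula (1) gives $1$ on the edges of $H$, and it gives a unitary on every edge with a virtual endpoint. The implication $1\Rightarrow2$ is immediate.

Let $R$ be a connection as in 2, matching $T\in\{T_G,T_G^\flat\}$. We say that a quantity *agrees* if it has the same value for $R$ and for $T$.

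*Step 1: triangles.* The zeroth moment gives $|V(H)|=n$. By Lemma A.1 at stage 3, $G$ and $H$ have the same number $m$ of edges and the same sum of squared degrees. At each later level, all original degrees are shifted by one common integer, and the virtual degrees depend only on $n$. The increments of $\sum(\deg^3+3\deg^2)$ therefore agree. So at each level of stages 4–6, the sum of $\tau(\mathrm{hol})$ over the new triangles agrees.

*Step 2: a copy of $M_2$.* The triangles of stage 6 are the faces of the disks. They are flat for $T$, so their traces have the largest possible sum, and they are flat for $R$. By Lemma A.2, the holonomy of $R$ on $K$ factors through a homomorphism $\rho$ from $\Sigma$ to the unitary group of $\mathcal A$. Holonomy determines a connection on a connected graph up to gauge. We may thus assume $R=\rho\circ\kappa$ on $K$.

For $x\in V(H)$ write $g_{i,x}=R_{xi}$, and change the gauge at $x$ so that $g_{\mathrm{top}(\emptyset),x}=1$. As $K$ is bipartite, each edge of stage 5 creates exactly $n$ triangles, one for each $x$. Let $p=(i,\sigma,j)$. The triangles on $ip$ are flat for $T$, hence for $R$, so $R_{xp}=g_{i,x}\rho(\sigma)$. The triangles on $pj$ then show that
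$$\sum_x\tau\big(g_{i,x}\,\rho(\sigma)\,g_{j,x}^*\big)\quad\text{agrees for all }i\ne j,\ \sigma\in\Sigma.\tag{6}$$

Take $i=\mathrm{top}(\emptyset)$ and $j=\mathrm{bot}(\emptyset)$. Then $\sigma=1$ gives $g_{j,x}=1$, and $\sigma=-1$ gives $\rho(-1)=-1$. Since $\Sigma$ consists of a basis of $M_2$ and its negatives, $\rho$ extends to a unital $*$-homomorphism on $M_2$. Write $\mathcal A=M_2\otimes\mathcal B$. By linearity (6) holds for all $\sigma\in M_2$, and it holds trivially for $i=j$.

*Step 3: the identities.* For any $s_i\in M_2$, expanding the square and using (6) shows that $\sum_x\|\sum_ig_{i,x}s_i\|_2^2$ agrees. Hence the relations (3) hold at every $x\in V(H)$. By Lemma A.3, the $g_{i,x}$ have the form (2) for unitary values of the letters in $\mathcal B$.

By (6) with $j=\mathrm{top}(\emptyset)$, the sum $\sum_x\tau(w_x)$ agrees for every word $w$ of length at most eight. So $\sum_x\|q_x\|_2^2$ agrees for every $*$-polynomial $q$ of degree at most four. Therefore (I1)–(I4) hold at every vertex of $H$.

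*Step 4: a magic unitary.* The graphs of stages 1 and 2 are triangle-free and are the same for $G$ and $H$. By Lemma A.1, their sums of 4-cycle traces agree. At stage 1 all 4-cycles are flat for $T$, hence for $R$. The cycle $(x,\mathrm{top}(z),y,\mathrm{top}(\emptyset))$ then gives $z_x=z_y$ for each constant letter $z$.

It follows that each new 4-cycle of stage 2 has holonomy $g_{a,x}g_{a,y}^*$. So $\|\sum_xa_x\|_2^2$ agrees, and $\tau(\sum_xa_x)$ agrees by Step 3. For $T$ we have $\sum_xa_x=n-2$. Consequently $\|\sum_xa_x-(n-2)\|_2=0$ for $R$ as well, which means $\sum_xP_x=1$. Lemma B.1 now gives $\mathcal A=M_{2n^2}\otimes\mathcal C$ and a magic unitary $Q$ over $\mathcal C$.

*Step 5: edges.* Define $W_{xy}$ on the edges of $H$ by (4). By Lemma B.1 and (I4), formula (5) holds there too. Thus $W_{xy}$ is block diagonal over $\mathcal C$. It has one block $S$ as in Lemma A.4 for each ordered pair $u\sim v$, and its other blocks are $1$. Hence $\|W_{xy}\|_2=1$ and
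$$\tau(W_{xy})=1-\frac2{n^2}\sum_{u\sim v}\tau(Q_{ux}Q_{vy}).\tag{7}$$

At stage 4, the triangles created by a port $i$ have holonomy $g_{i,x}^*R_{xy}g_{i,y}$, one for each edge $xy$. Using the ports $\mathrm{bot}(\emptyset)$, $\mathrm{top}(b)$, $\mathrm{top}(b')$ and $\mathrm{top}(bb')$, we find that both
$$\sum_{x\sim y}\tau(R_{xy})\qquad\text{and}\qquad\sum_{x\sim y}\tau(R_{xy}W_{xy}^*)$$
agree. For $T_G$ the second sum is $2m$, so $\sum_{x\sim y}\|R_{xy}-W_{xy}\|_2^2=0$ and $R=W$ on $H$. For $T_G^\flat$ the first sum is $2m$, so $R=1$ on $H$. In either case, the other sum shows that $\sum_{x\sim y}\tau(W_{xy})$ agrees.

On $G$ the magic unitary is the identity matrix, so (7) yields
$$\sum_{x\sim y}\sum_{u\sim v}\tau(Q_{ux}Q_{vy})=2m.$$
The total is also $2m$ if $(u,v)$ runs over all pairs, or if instead $(x,y)$ does. Each term equals $\|Q_{ux}Q_{vy}\|_2^2\ge0$, so the additional terms vanish. Thus $Q$ is a quantum isomorphism. For $T_G$, the element $W_{xy}=R_{xy}$ is unitary, and Lemma A.4 shows that $Q$ is oracularized. □

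*Proof of Corollary 3.6.* If the ranges coincide, then $T_G$ is matched over some $M_{d'}$, so $\mathcal C=M_D$ with $D=d'/(2n^2)$. The converse is Theorem 3.2, applied in both directions. This proves (a). When $D=1$ a magic unitary is a permutation matrix, which gives (b). The argument for (a) over tracial algebras, together with Theorem 2.1, gives (c).

For (d), use $T_G^\flat$ in one direction. In the other, gauge a connection that is flat on $G$ to equal $1$ there. As in the proof of $3\Rightarrow1$, any quantum isomorphism transplants it to a connection equal to $1$ on $H$. □

## C PROOFS OF THE CONSEQUENCES

### C.1 Optimal training

*Proof of Corollary 4.1.* The first claim follows from Corollary 3.6(a). For the second, let $\Phi$ be the squared distance to the moment vector of $T_G$, so that $\operatorname{opt}_\Phi(G)=0$. Suppose that sheaves on $H^+$ of ranks $d_s$ satisfy $\Phi\to0$. They define a connection over a tracial ultraproduct of the algebras $M_{d_s}$, and this connection satisfies condition 2 of Theorem 3.5. By Theorem 2.1, all string graph counts agree, a contradiction.

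For every graph $F$ of treewidth greater than $k$, some pair of graphs is not distinguished by folklore $k$-WL but has different homomorphism counts from $F$ (Neuen, 2023, Theorems 1.2 and 5.1). Take the string graph $F=K_{k+2}$. □

### C.2 Undecidability

Consider a linear system $\sum_{j\in V_i}\xi_j=r_i$ over $\mathbb F_2$. We may assume that each $V_i$ is nonempty and that each variable occurs. An *operator solution* consists of symmetric orthogonal matrices $O_j$ that commute within each $V_i$ and satisfy $\prod_{j\in V_i}O_j=(-1)^{r_i}$. Its existence is undecidable (Slofstra, 2019, Corollary 1.4 and Theorem 3.2). Complex solutions become real on doubling the dimension. We adapt the reduction of Atserias et al. (2019) so that holonomy supplies the solution.

*Proof of Theorem 4.3.* Take oriented cycles that meet only at one base vertex: a 4-cycle $J$, and a 5-cycle $\ell_{j,\epsilon}$ for each variable $j$ and each $\epsilon\in\mathbb F_2$. For each equation $i$ and each satisfying assignment $f\in\mathbb F_2^{V_i}$, attach disks along
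$$\ell_{j,f_j}^2,\qquad\ell_{j,f_j}\ell_{j,f_j+1}J,\qquad(\ell_{j,f_j}\ell_{k,f_k})^2,\qquad\prod_{j\in V_i}\ell_{j,f_j}.\tag{8}$$
Here $j,k\in V_i$, with $j<k$ in the third word. Call the resulting graph $X_r$, and let $X_0$ be the graph of the homogeneous system.

*A solution gives equal sets of spectra.* Let $X_r^i$ be the subgraph induced by $J$, the cycles of the variables in $V_i$, and the disks of equation $i$. These subgraphs cover all edges. A satisfying assignment $s$ of equation $i$ defines an isomorphism $\theta_s:X_0^i\to X_r^i$, by $\epsilon\mapsto\epsilon+s_j$ and $f\mapsto f+s$.

Given an operator solution, the projections $P_{i,s}=\prod_{j\in V_i}\frac12(1+(-1)^{s_j}O_j)$ sum to $1$ over these $s$. For $u\in X_0^i$, put
$$Q_{ux}=\sum_{s:\ \theta_s(u)=x}P_{i,s}.\tag{9}$$
This does not depend on $i$, because on $J$ it is the identity matrix, and on $\ell_{j,\epsilon}$ it consists of the spectral projections of $O_j$. Rows and columns sum to $1$. Within each $X^i$ the entries commute, and $Q_{ux}Q_{vy}\ne0$ only if some $\theta_s$ sends $(u,v)$ to $(x,y)$. So $Q$ is an oracularized quantum isomorphism. By Theorem 3.2, $X_0$ and $X_r$ have the same normalized sheaf spectra. Their ordinary Laplacians are also cospectral, since (1) preserves trivial connections.

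*One spectrum gives a solution.* Let $S$ be a rank-one sheaf on $X_0$ with holonomy $-1$ on $J$, holonomy $(-1)^\epsilon$ on $\ell_{j,\epsilon}$, and flat triangles. It exists by Lemma A.2. Assume that the ordinary Laplacians are cospectral, and that a sheaf $R$ on $X_r$ has the normalized spectrum of $S$. The third moment of $R$ then equals that of the ordinary Laplacian. By Lemma A.1, all triangles are flat for $R$.

When all triangles are flat, every 4-cycle other than $J$ is flat, on either graph. Such a cycle has a vertex inside a disk. If it avoids the original cycles, it lies in that disk and is flat. Otherwise Lemma A.2 replaces it by a closed walk of length at most three in the union of the original cycles. That union has girth four, so the walk is flat.

Comparing fourth moments now gives $\tau(\mathrm{hol}_RJ)=-1$, so $\mathrm{hol}_RJ=-1$. Put $O_j=\mathrm{hol}_R\,\ell_{j,0}$. All words in (8) are flat. The first two give $O_j^2=1$ and $\mathrm{hol}_R\,\ell_{j,\epsilon}=(-1)^\epsilon O_j$. The last two say that the $O_j$ form an operator solution.

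*Conclusion.* Given a system, test the ordinary Laplacians for cospectrality, and answer "no solution" if the test fails. Otherwise three statements are equivalent: an operator solution exists, the two sets of spectra coincide, and the spectrum of $S$ occurs on $X_r$. This proves both undecidability claims. For a fixed rank, the last statement is a finite system of real polynomial equations, whose solvability is decidable. A computable bound on the rank would therefore decide it. □

### C.3 The pair on 42 vertices

*Proof of Proposition 4.2.* Place nine variables in a $3\times3$ grid. Require each row and column to sum to $0$, except the last column, which must sum to $1$. This system has no solution over $\mathbb F_2$. With $\mathsf X=e_{12}+e_{21}$ and $\mathsf Z=e_{11}-e_{22}$, it has the following operator solution in $M_4$:
$$\begin{matrix}\mathsf X\otimes1&1\otimes\mathsf X&\mathsf X\otimes\mathsf X\\1\otimes\mathsf Z&\mathsf Z\otimes1&\mathsf Z\otimes\mathsf Z\\\mathsf X\otimes\mathsf Z&\mathsf Z\otimes\mathsf X&\mathsf X\mathsf Z\otimes\mathsf Z\mathsf X.\end{matrix}$$

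For this system and for its homogeneous version, take the 18 vertices $(j,\epsilon)$ and the 24 vertices $(i,f)$ with $f$ satisfying equation $i$. Join $(i,f)$ to $(j,f_j)$ for $j\in V_i$. Formula (9), with the same translations, gives an oracularized quantum isomorphism over $M_4$. Theorem 3.2 then gives the spectral claims.

It remains to see that the graphs are not isomorphic. The vertices $(i,f)$ are those of degree three. Any three of them from one equation lie on a 6-cycle. No other three do, because two equations share at most one variable and no three equations meet pairwise. Every isomorphism therefore preserves the partition into equations. One can choose a vertex from each equation with only nine neighbors in total exactly when the system is solvable over $\mathbb F_2$. This holds for one graph and fails for the other. □
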